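\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Steering by Revision Times in Two-Population Linear--Quadratic
Mean Field Games: A Spectral Threshold and the Reachable Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

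\begin{document}
\maketitle

\begin{abstract}
We study which aggregate states can be produced in a well-posed
two-population linear--quadratic mean field game by choosing only when each
population replans. Let $r^*$ be the largest spectral radius of the
two-response cycle over the replanning horizon. If $r^*<1$, every calendar
of revisions keeps the state within a fixed multiple of the initial belief
error from the complete-information equilibrium. If $r^*>1$, the model is
irreducible, and the belief error affects an initial plan, then calendars
reach exactly the terminal states that could be reached by dictating both
populations' controls. This holds however small the error is, and all
revisions can be placed in an arbitrarily short window. Irreducibility is
automatic when $r^*>1$ and the controls are scalar, and generic when a
population's control dimension is at most its state dimension. Under the
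same hypotheses, the least number of revisions that displaces the terminal
state by a controllable vector $v$ is asymptotic to $2\log|v|/\log r^*$ as
$|v|\to\infty$. The borderline case $r^*=1$ is not treated.
\end{abstract}

\noindent\textbf{Key words.} linear--quadratic mean field games,
asynchronous replanning, agenda control, controllability, Zeno accumulation

\smallskip
\noindent\textbf{MSC codes.} 91A16, 49N10, 93B03, 93B05

\section{Introduction}

We work with the replanning process of Jin, Yao, and Zhang \cite{JYZ}. Two
populations play a linear--quadratic mean field game on $[0,T]$, starting
from open-loop plans computed with wrong beliefs about each other's initial
mean. After a time $t_0$ they receive revision opportunities, one at a time.
The population that receives one replaces the rest of its plan by its
response to the opponent's current plan. We call the list of opportunity
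times and actors the \emph{calendar}. The stability theorem of \cite{JYZ}
concerns revisions that accumulate at a time where the response cycle is
spectrally stable. The plans then converge to the equilibrium restarted from
whatever state has been reached.

That theorem leads to a question: \emph{which states can be reached by
choosing the calendar?} Imagine a scheduler who knows the model and the
initial plans, but cannot alter a cost, apply an input, or misreport
anything. Each revision it permits is an exact response, and each
continuation game has a unique equilibrium. One might expect its influence
to be of the size of the belief error. At the other extreme, it cannot do
more than a planner who dictates both controls. That planner reaches the
terminal states $X_T^0+\cK$, where $X^0$ is the unrevised trajectory and
$\cK$ is the Kalman controllable subspace of the aggregate dynamics.

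Both extremes occur. Let $\mathcal J_m^\tau$ be the linear dependence of
population $m$'s response at time $\tau$ on its opponent's plan, and put
\begin{equation}\label{eq:rstar}
Q_\tau=\mathcal J_2^\tau\mathcal J_1^\tau,\qquad
r^*=\max_{t_0\le\tau\le T}r(Q_\tau),
\end{equation}
where $r$ denotes spectral radius. All results below assume the
well-posedness conditions of \cite{JYZ}.

\paragraph{Stable cycles.}
If $r^*<1$, the state stays within $C|\varepsilon|$ of the
complete-information trajectory, where $\varepsilon$ is the belief error and
$C$ does not depend on the calendar (Theorem~\ref{thm:stable}).

\paragraph{Steering by the calendar.}
Suppose that $r^*>1$, that the model is irreducible in the sense of
Definition~\ref{def:irr}, and that the belief error changes at least one
initial plan. Theorem~\ref{thm:main} shows that
\[
\{X_T:\text{ finite calendars}\}=X_T^0+\cK .
\]
It suffices to use an arbitrarily short window around a time $\tau_*$ at
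which $r(Q_\tau)$ passes from above one to below one. Moreover, at any later
time $\bar t<T$ with $r(Q_{\bar t})<1$, every state in $X^0_{\bar t}+\cK$ is
the left limit of a calendar accumulating at $\bar t$. Thus the spectral
condition at the accumulation time, which ensures convergence in \cite{JYZ},
does not restrict the state from which the limiting equilibrium starts.

With scalar controls, irreducibility follows from $r^*>1$, in every state
dimension. With vector controls of dimension at most that of a population's
state, it holds outside a proper algebraic set of coefficients
(Proposition~\ref{prop:irr}). It cannot be omitted
(Example~\ref{ex:scalar}). We assume nothing about eigenvalue multiplicities
or transversality at $\tau_*$.

\paragraph{The number of revisions.}
Under the same hypotheses, a displacement $v\in\cK$ requires
$(2+o(1))\log|v|/\log r^*$ revisions as $|v|\to\infty$, and that many
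suffice (Theorem~\ref{thm:count}). Equivalently, a fixed nonzero
displacement can be obtained from a belief error scaled by $\lambda\to0$
with about $2\log(1/\lambda)/\log r^*$ revisions.

\paragraph{Amplification and cancellation.}
Instability lets the scheduler amplify an error just before $\tau_*$, and
stability lets it remove the error just afterwards. The difficulty is to aim
the displacement accumulated in between, since time cannot be reversed and
the inputs cannot be chosen. Here uniqueness of equilibrium helps the
scheduler. It excludes the eigenvalue $1$, so every neutral mode at $\tau_*$
oscillates. We use the oscillation to cancel the displacement of a block of
revisions to arbitrary order. A separate algebraic argument gives a block
whose times move the state in all directions of $\cK$.

\paragraph{Related work.}
The closest work is \cite{JYZ}, which builds on the one-shot revision model
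of \cite{JRYZ}. It proves convergence for a given accumulating calendar and
gives a scalar example with divergent plans. It does not consider the set of
outcomes over all calendars. The model for our question is McKelvey's
theorem that an agenda setter can typically lead a majority vote to any
point of a policy space \cite{McKelvey}. There the setter chooses the
proposals, whereas our scheduler has no say in their content. For best
responses in static games, the effect of the update order on convergence is
studied in \cite{NSZ,EFSW,Heinrich}. Zhang, Du, and Dong \cite{ZDD} prove
controllability results for learning dynamics in which the controller is a
player and acts through its own strategy.

Several tools are adapted from elsewhere. Lemma~\ref{lem:products} is the
usual estimate for slowly varying systems \cite{Desoer}. The maximal-rank
step in Appendix~\ref{app:regular} follows the accessibility arguments of
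\cite{SJ}. Cancellation by recursively concatenated copies of a block is the
idea behind composition integrators \cite{Yoshida} and concatenated
dynamical decoupling \cite{KL}. The use of symmetries to obtain local
controllability goes back to Sussmann \cite{Sussmann}; see \cite{BBM} for
its relation to splitting methods with forward time steps.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:gap} reduces
replanning to products of an analytic family of compact operators.
Sections~\ref{sec:stable} and~\ref{sec:steer} treat $r^*<1$ and $r^*>1$.
The appendices prove the rank lemma, the cancellation lemma, and the
criteria for irreducibility.

\section{Model and calendars}\label{sec:model}

\subsection{Continuation responses}
Throughout, $m\in\{1,2\}$ and $n=3-m$. Agents have states in $\R^d$,
deterministic open-loop controls in $\R^{d_0}$, linear dynamics, and
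quadratic costs, all with constant coefficients. We need only the aggregate
optimality system of \cite[Appendices A and B]{JYZ}. The vector
$X\in\R^{2d}$ of the two population means obeys
\begin{equation}\label{eq:state}
\dot X=\sA X+\sB_1u_1+\sB_2u_2 ,
\end{equation}
where $\sB_m$ vanishes outside its $m$th block of $d$ rows. Population $m$
is optimal and consistent on $[\tau,T]$ when, on that interval,
\begin{equation}\label{eq:opt}
u_m=-N_my_m,\qquad
-\dot y_m=A_m^\top y_m+\cQ_mX+\nu_m,\qquad
y_m(T)=\bar\cQ_mX_T+\bar\nu_m .
\end{equation}
Here $N_m=R_m^{-1}B_m^\top$, and $A_m,B_m,R_m$ are the individual drift,
input, and control-cost matrices. The matrices
$\cQ_m,\bar\cQ_m\in\R^{d\times2d}$ and the vectors $\nu_m,\bar\nu_m$ come
from the state costs. Fix $0<t_0<T$ and write
$\mathbb L(\tau)=L^2([\tau,T];\R^{d_0})$.

\begin{assumption}[Well-posedness]\label{ass:wp}
For all $\tau\in[0,T]$ and $x\in\R^{2d}$, the system \eqref{eq:state},
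\eqref{eq:opt} for both populations has a unique solution with $X_\tau=x$.
For all $\tau\in[t_0,T]$, $x$, $m$, and prescribed $u_n\in\mathbb L(\tau)$,
the system \eqref{eq:state}, \eqref{eq:opt} for population $m$ alone has a
unique solution with $X_\tau=x$.
\end{assumption}

These are the global and local no-conjugate conditions of \cite{JYZ}, and
they are in force from now on. The first system defines the restarted
equilibrium plans $\mathcal E_\tau(x)$. The second defines the response
$u_m=\mathfrak R_m(\tau,x,u_n)$. We use three facts from
\cite[Sections 2 and 4, Appendices A and B]{JYZ}.

\begin{enumerate}
\item[(F1)] The response is affine, and its linear part $\mathcal J_m^\tau$
in $u_n$ is compact. The only pair of mutual responses is
$\mathcal E_\tau(x)$. Hence $1$ is not in the spectrum of $Q_\tau$.
\item[(F2)] The equation
\[
-\dot\Pi_m=A_m^\top\Pi_m+\Pi_m\sA-\Pi_m\sB_mN_m\Pi_m+\cQ_m,\qquad
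\Pi_m(T)=\bar\cQ_m,
\]
has a solution on $[t_0,T]$. The plan $u_m$ is the response to $u_n$ exactly
when $u_m=-N_m(\Pi_mX+g_m)$ on $[\tau,T]$, where
\[
-\dot g_m=(A_m^\top-\Pi_m\sB_mN_m)g_m+\Pi_m\sB_nu_n+\nu_m,\qquad
g_m(T)=\bar\nu_m .
\]
\item[(F3)] Equilibrium plans are generated by a continuous affine state
feedback that does not depend on the restart time or state. We write
$\Phi(t,s)$ for the transition matrix of the resulting closed loop.
\end{enumerate}

\subsection{Initial plans and calendars}
Let $(X^c,u^c)$ be the equilibrium from the true initial mean $X_0$.
Population $m$ takes as its initial plan $u_m^0$ its component of the
equilibrium computed with an error $\varepsilon_m\in\R^d$ in the opponent's
initial mean. Put $\varepsilon=(\varepsilon_1,\varepsilon_2)$, and let $X^0$
be the trajectory generated from $X_0$ by $u^0=(u^0_1,u_2^0)$.

A \emph{calendar} is a finite or infinite strictly increasing sequence in
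$(t_0,T)$, with an actor attached to each term. At an opportunity $\tau$ for
population $m$, its active plan on $[\tau,T]$ becomes
$\mathfrak R_m(\tau,X_\tau,u_n^{\rm act})$. The revision is \emph{genuine}
if this changes the plan. For an infinite calendar the process is defined
before the accumulation time. This is the ideal process of \cite{JYZ}. Under
the recoverability assumption of \cite[Section 5]{JYZ}, it coincides with
the process implemented there from local observations.

Let $\cK_m$ be the controllable subspace of $(\sA,\sB_m)$, and put
$\cK=\cK_1+\cK_2$. Whatever the controls after $t_0$, we have
$X_t\in X^0_t+\cK$. Feedback does not change controllable subspaces, so
$\Phi(t,s)\cK=\cK$.

\section{Response gaps and their propagation}\label{sec:gap}

\subsection{The gap operator}
Given the current state and plans, let $X$ be the trajectory they would
generate without further revision. The \emph{gap} is $w=(w_1,w_2)$, where
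\[
w_m=u_m+N_m(\Pi_mX+g_m).
\]
By (F2), $w_m$ vanishes on $[\tau,T]$ exactly when $u_m$ is the response at
$\tau$. Between opportunities the function $w$ does not change.

Suppose that $v$ is subtracted from $u_m$ on $[\tau,T]$. Then $X$ decreases
by the solution $\xi$ of $\dot\xi=\sA\xi+\sB_mv$, $\xi(\tau)=0$, and $w_m$
decreases by
\[
f=D_m^\tau v:=v+N_m\Pi_m\xi .
\]
The operator $D_m^\tau$ is the identity plus a Volterra operator, so it has
an inverse on $\mathbb L(\tau)$, bounded uniformly in $\tau$. Let $\eta$ be
the decrease of $\Pi_nX+g_n$. Differentiating $\eta$ and using (F2), we find
\begin{equation}\label{eq:xieta}
\begin{aligned}
\dot\xi&=(\sA-\sB_mN_m\Pi_m)\xi+\sB_mf,&\xi(\tau)&=0,\\
-\dot\eta&=(A_n^\top-\Pi_n\sB_nN_n)\eta+\cQ_n\xi,&
\eta(T)&=\bar\cQ_n\xi(T).
\end{aligned}
\end{equation}
The opponent's gap $w_n$ thus increases by $L_m^\tau f:=-N_n\eta$. A
response corresponds to $f=w_m$, so an opportunity for $m$ acts by
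\begin{equation}\label{eq:update}
w_m\longmapsto0,\qquad w_n\longmapsto w_n+L_m^\tau w_m .
\end{equation}

The functions $\Pi_m$ are real analytic. Choose an open rectangle
$\Omega\subset\mathbb C$, symmetric about the real axis and containing
$[t_0,T]$, such that both are holomorphic near $\overline\Omega$. Let
$\cW_1$ and $\cW_2$ be copies of the real Banach space of bounded
holomorphic functions $\Omega\to\mathbb C^{d_0}$ that are real on the real
axis, with the supremum norm. Solving \eqref{eq:xieta} on $\Omega$ defines
$L_m^\tau:\cW_m\to\cW_n$. On $\cW=\cW_1\oplus\cW_2$, put
\[
L(\tau)(w_1,w_2)=(L_2^\tau w_2,L_1^\tau w_1),\qquad
\Sigma(w_1,w_2)=(w_1,-w_2),
\]
so that $\Sigma L(\tau)\Sigma=-L(\tau)$. We complexify when discussing
spectra or complex times. A gap is \emph{pure} if one of its two components
is zero. After the first opportunity the gap is always pure, and each later
genuine revision applies $L(\tau)$ to it.

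Let $\Phi_m(t,s)$ and $\Psi_n(t,s)$ be the transition matrices of the
homogeneous parts of the two equations in \eqref{eq:xieta}, and set
\[
\beta_m(t)=\Phi_m(T,t)\sB_m,\qquad
\gamma_m(t)=-N_n\Bigl[\Psi_n(t,T)\bar\cQ_n
+\int_t^T\Psi_n(t,s)\cQ_n\Phi_m(s,T)\,ds\Bigr].
\]
In \eqref{eq:xieta} we have $\xi(T)=\int_\tau^T\beta_mf$. The ranges of the
$\beta_m(t)$ span $\cK_m$, again by feedback invariance. Variation of
constants gives
\begin{equation}\label{eq:split}
L_m^\tau f=L_m^Tf+\gamma_m\int_\tau^T\beta_m(s)f(s)\,ds .
\end{equation}

\begin{lemma}[Spectrum of the gap operator]\label{lem:spec}
The operators $L(\tau)$ are compact and holomorphic in $\tau\in\Omega$, and
$L(T)$ is quasinilpotent. For $\tau\in[t_0,T]$, a number $\mu\ne0$ is an
eigenvalue of $L(\tau)$ if and only if $\mu^2$ is an eigenvalue of $Q_\tau$.
In particular, neither $1$ nor $-1$ is in the spectrum of $L(\tau)$, and
\[
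\varrho(\tau):=r(L(\tau))=\sqrt{r(Q_\tau)}
\]
is continuous, with $\varrho(T)=0$.
\end{lemma}

\begin{proof}
For $\|f\|\le1$, both $\eta$ and $\dot\eta$ are uniformly bounded on the
convex set $\Omega$. The Arzel\`a--Ascoli theorem gives compactness.
Holomorphy follows from \eqref{eq:split}. The operator $L_m^T$ has the form
$f\mapsto\int_t^Tk(t,s)f(s)\,ds$ with a bounded holomorphic kernel, whence
$\|L(T)^j\|\le C^j/j!$.

Let $\tau<T$. On $[\tau,T]$ we have
$w_m=D_m^\tau(u_m-\mathfrak R_m(\tau,X_\tau,u_n))$, because the response has
zero gap. Hence $L_m^\tau=D_n^\tau\mathcal J_n^\tau(D_m^\tau)^{-1}$ on
$\mathbb L(\tau)$. So $L(\tau)$, acting on $\mathbb L(\tau)^2$, is similar
to $(v_1,v_2)\mapsto(\mathcal J_1^\tau v_2,\mathcal J_2^\tau v_1)$. The
nonzero eigenvalues of this map are the square roots of those of $Q_\tau$.

If $w\in\mathbb L(\tau)^2$ is an eigenvector for $\mu\neq0$, then
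$(\mu-L(T))w\in\cW$ by \eqref{eq:split}. This Volterra equation is uniquely
solvable in both spaces, so $w$ extends to an element of $\cW$. By the
identity theorem the nonzero eigenvalues in the two spaces agree. The last
assertions follow from (F1) and from continuity of the spectral radius on
compact operators.
\end{proof}

\begin{lemma}[The first opportunity]\label{lem:first}
The initial gap $w^0$ belongs to $\cW$ and is linear in $\varepsilon$. If
$u^0\neq u^c$, then at each $\tau\in(t_0,T)$ one of the two choices of first
actor leaves a nonzero pure gap.
\end{lemma}

\begin{proof}
The plans $u^0_m$ come from constant-coefficient systems and are entire. So
are $X^0$ and the adjoints $y_m^0$ along $X^0$. Thus $w^0\in\cW$. It is
affine in $\varepsilon$ and vanishes at $\varepsilon=0$. If $w^0=0$, then
$u_m^0+N_my_m^0$ vanishes on $[t_0,T]$, hence on $[0,T]$, and $u^0=u^c$.
Otherwise, by \eqref{eq:update}, the two possible new gaps have sum
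$(I+L(\tau))w^0$, which is nonzero by Lemma~\ref{lem:spec}.
\end{proof}

\subsection{State increments and words}
We record the state through
\begin{equation}\label{eq:Z}
Z_t=X_T^c+\Phi(T,t)(X_t-X_t^c),
\end{equation}
the terminal state of the equilibrium restarted at $(t,X_t)$. For each $t$
this is an affine bijection of $X_t$, and $Z_T=X_T$. Define analytic
families of maps $\cW\to\cK$ by
\[
\mathsf b(\tau)w=\sum_m\int_\tau^T\beta_mw_m,\qquad
\mathsf c(\tau)=\mathsf b(\tau)(I-L(\tau))^{-1}.
\]
Note that $\mathsf c(T)=0$.

\begin{lemma}[State increments]\label{lem:incr}
If the gap is $w$ and there is no revision in $(a,b)$, then
$Z_b-Z_a=(\mathsf c(a)-\mathsf c(b))w$. If the gap at time $t$ is $w$, the
active plans are within $C\|w\|$ of $\mathcal E_t(X_t)$ in
$\mathbb L(t)^2$, with $C$ depending only on the model.
\end{lemma}

\begin{proof}
Put $f=(I-L(t))^{-1}w$, and subtract $(D_m^t)^{-1}f_m$ from $u_m$ on $[t,T]$
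for both $m$. The gap becomes $w-f+L(t)f=0$, so the new plans are
$\mathcal E_t(X_t)$. This proves the second claim. The planned terminal
state decreases by $\mathsf b(t)f=\mathsf c(t)w$. Thus the old planned
terminal state is $Z_t+\mathsf c(t)w$, and it is constant between revisions.
\end{proof}

A \emph{word} from $\tau_0$ to $\tau_k$ is a list
$\sigma=(\tau_0;\tau_1,\dots,\tau_k)$ of points of $[t_0,T]$. Its
\emph{length} is $k\ge0$. It is \emph{ordered} if
$\tau_0\le\dots\le\tau_k$. Put
\[
\sG(\sigma)=L(\tau_k)\cdots L(\tau_1),\qquad
\sF(\sigma)=\sum_{j=1}^k\bigl(\mathsf c(\tau_{j-1})-\mathsf c(\tau_j)\bigr)
L(\tau_{j-1})\cdots L(\tau_1).
\]
Both maps are analytic in the times. If $\sigma'$ starts where $\sigma$
ends, then
\[
\sF(\sigma\sigma')=\sF(\sigma)+\sF(\sigma')\sG(\sigma),\qquad
\sG(\sigma\sigma')=\sG(\sigma')\sG(\sigma).
\]
Repeating the last time of a word does not change $\sF$.

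Suppose the gap $w$ just after $\tau_0$ is pure and the times increase
strictly. Give the opportunities $\tau_1,\dots,\tau_k$ to the populations
alternately, beginning with the one whose gap may be nonzero. The gap then
becomes $\sG(\sigma)w$, and $Z$ increases by $\sF(\sigma)w$. Other words are
only auxiliary: the calendars we construct have strictly increasing times.

\subsection{Irreducibility}
For pure $w$, let $\cM(w)$ be the span of $\sG(\sigma)w$ over all words. It
is spanned by pure vectors, so it splits as $\cM_1(w)\oplus\cM_2(w)$. Put
\[
V_m(w)=\operatorname{span}\{\beta_m(t)f(t):f\in\cM_m(w),\ t\in[t_0,T]\}
\subseteq\cK_m .
\]
This is also the span of the vectors $\int_\tau^T\beta_mf$, since the two
families have the same annihilator. Hence \eqref{eq:split} gives
\begin{equation}\label{eq:gammaV}
\gamma_mx\in\cM_n(w)\qquad\text{for all }x\in V_m(w).
\end{equation}

\begin{definition}\label{def:irr}
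The model is \emph{irreducible} if $V_1(w)=\cK_1$ and $V_2(w)=\cK_2$ for
every nonzero pure $w$.
\end{definition}

The condition says that a gap cannot stay confined to a subsystem. It is a
statement about linear spans only.

\begin{proposition}[Criteria for irreducibility]\label{prop:irr}
\textup{(i)} If $d_0=1$ and $r^*>0$, the model is irreducible.

\textup{(ii)} For each $d_0\le d$ there is a nonzero polynomial in the
entries of $\sA$, $A_m$, $N_m$, $\cQ_m$, $\bar\cQ_m$, and the nonzero block
of $\sB_m$, $m=1,2$, such that every well-posed model outside its zero set
is irreducible and has $\cK=\R^{2d}$.
\end{proposition}

The proof is in Appendix~\ref{app:irr}. We use irreducibility through the
next lemma.

\begin{lemma}[Consequences of irreducibility]\label{lem:span}
Assume irreducibility, and let $w\ne0$ be pure.
\begin{enumerate}
\item[\textup{(i)}] For each $\tau_0$, the vectors $\sF(\sigma)w$, over
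words starting at $\tau_0$, span $\cK$.
\item[\textup{(ii)}] If $P$ is the Riesz projection of some $L(\tau)$ onto
its eigenvalues of modulus greater than $\theta>0$, then $P\cM(w)=\Ran P$.
\item[\textup{(iii)}] If $t_0\le t'<a\le T$ and $\varrho(a)>0$, there are
$c>0$ and an ordered word $\sigma$ from $t'$ to $a$ with
$\|L(a)^j\sG(\sigma)w\|\ge c\varrho(a)^j$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let a functional $\ell$ on $\cK$ annihilate the vectors in (i). Append to
$\sigma$ either a time $t$ or the time $T$, and subtract. This gives
$\ell\,\mathsf c(t)\sG(\sigma)w=0$. So $\ell\,\mathsf c(t)$ vanishes on
$\cM(w)$, and so does
$\ell\,\mathsf b(t)=\ell\,\mathsf c(t)(I-L(t))$. Thus $\ell$ annihilates
$V_1(w)+V_2(w)=\cK$.

Next let $\psi\neq0$ be a continuous complex functional with
$\psi L(\tau)=\mu\psi$ and $\mu\ne0$. We claim that $\psi$ does not vanish
on $\cM(w)$. Otherwise, by \eqref{eq:gammaV}, it annihilates
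$\gamma_m\cK_m$ for both $m$. Then \eqref{eq:split} gives
$\psi L(T)=\mu\psi$, which contradicts quasinilpotence.

The subspace $P\cM(w)$ of the finite-dimensional space $\Ran P$ is invariant
under $L(\tau)$. If it were proper, its annihilator would contain an
eigenvector $\psi_0$ of the transpose of $L(\tau)|_{\Ran P}$, and
$\psi=\psi_0P$ would contradict the claim. This proves (ii).

For (iii), take $\tau=a$ and $|\mu|=\varrho(a)$. For some $k$, the analytic
function $\psi L(\tau_k)\cdots L(\tau_1)w$ is not identically zero. It is
therefore nonzero at some point with $t'<\tau_1<\dots<\tau_k<a$. Append the
time $a$, and use $\psi L(a)^j=\mu^j\psi$.
\end{proof}

\section{Stability over all calendars}\label{sec:stable}

\begin{lemma}[Ordered products]\label{lem:products}
Let $[a,b]\subseteq[t_0,T]$ and $\theta>\max_{[a,b]}\varrho$. There is $C$
such that $\|\sG(\sigma)\|\le C\theta^k$ for every ordered word of length
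$k$ in $[a,b]$.
\end{lemma}

\begin{proof}
For each $t\in[a,b]$, the spectral radius formula gives an equivalent norm
in which $\|L(t)\|<\theta$. The inequality persists near $t$. By
compactness, $[a,b]$ splits into finitely many intervals, each with such a
norm. An ordered word visits each interval in a single run, so the number of
changes of norm is bounded.
\end{proof}

\begin{theorem}[Calendar-independent stability]\label{thm:stable}
Under Assumption~\ref{ass:wp}, suppose that $r^*<1$, and fix
$\theta\in(\sqrt{r^*},1)$. There is $C$, depending only on the model and
$\theta$, such that for every $\varepsilon$, every calendar, and every
$t\ge t_0$ at which the process is defined,
\[
|X_t-X_t^c|\le C|\varepsilon|,\qquad
\bigl\|u^{\rm act}|_{[t,T]}-\mathcal E_t(X_t)\bigr\|_{\mathbb L(t)^2}
\le C\theta^{\,j(t)}|\varepsilon| ,
\]
where $j(t)$ is the number of genuine revisions up to time $t$.
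\end{theorem}

\begin{proof}
By \eqref{eq:update} and Lemmas~\ref{lem:first} and~\ref{lem:products}, the
gap at time $t$ has norm at most $C\theta^{\,j(t)}|\varepsilon|$.
Lemma~\ref{lem:incr} gives the second estimate. Since $\mathsf c$ is
Lipschitz, it also gives $|Z_t-Z_{t_0}|\le C|\varepsilon|$. Finally,
$Z_{t_0}-X_T^c$ is linear in $\varepsilon$, so \eqref{eq:Z} yields the first
estimate.
\end{proof}

\begin{remark}
If $r(Q_\tau)$ belongs to the spectrum of $Q_\tau$ for every $\tau<T$, then
$r^*<1$ automatically. Indeed, $r(Q_\tau)$ is continuous, vanishes at $T$,
and never equals one by (F1). This covers every model whose cycles have
nonnegative spectrum.
\end{remark}

\section{Steering by the calendar}\label{sec:steer}

\subsection{Exit times and the reachable set}
Call $\tau_*\in(t_0,T)$ an \emph{exit time} if $\varrho>1$ immediately to
its left and $\varrho<1$ immediately to its right.

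\begin{lemma}[Existence of exit times]\label{lem:exit}
The set $\{\tau\in[t_0,T]:\varrho(\tau)=1\}$ is finite. If $r^*>1$, then
$\sup\{\tau:\varrho(\tau)>1\}$ is an exit time.
\end{lemma}

\begin{proof}
Consider the holomorphic family $S\mapsto L(\tau)SL(\tau)$, acting on the
bounded operators on the complexification of $\cW$. It is compact, since
two-sided multiplication by compact operators is compact \cite{Vala}. If
$\varrho(\tau)=1$, the real operator $L(\tau)$ has eigenvalues $\mu,\bar\mu$
with $\mu\bar\mu=1$. The rank-one operator formed from a right eigenvector
for $\mu$ and a left eigenvector for $\bar\mu$ is then a fixed vector.

For a holomorphic compact family on a connected domain, either $1$ is an
eigenvalue at every parameter, or it is one at only finitely many parameters
in each compact set \cite[Theorem VII.1.9]{Kato}. Quasinilpotence at
$\tau=T$ excludes the first case. The second assertion follows from
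continuity and $\varrho(T)=0$.
\end{proof}

\begin{theorem}[Steering by revision times]\label{thm:main}
Under Assumption~\ref{ass:wp}, suppose that the model is irreducible,
$r^*>1$, and $u^0\ne u^c$. Let $\tau_*$ be an exit time, let
$\bar t\in(\tau_*,T]$, and let $x\in X^0_{\bar t}+\cK$.
\begin{enumerate}
\item[\textup{(i)}] For every $\delta>0$, some finite calendar contained in
$(\tau_*-\delta,\tau_*+\delta)$ gives $X_{\bar t}=x$.
\item[\textup{(ii)}] If $\bar t<T$ and $r(Q_{\bar t})<1$, some calendar
accumulating at $\bar t$ gives $X_{\bar t-}=x$, and the active plans
converge to $\mathcal E_{\bar t}(x)$ in $\mathbb L(\bar t)^2$.
\end{enumerate}
In particular, the set of terminal states over finite calendars is exactly
$X_T^0+\cK$.
\end{theorem}

The hypotheses of this theorem are assumed for the rest of the section.

\subsection{Local steering of the neutral modes}\label{sec:local}
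In this subsection and in Appendix~\ref{app:regular}, translate time so that
$\tau_*=0$. Choose $\theta\in(0,1)$ larger than the modulus of every
eigenvalue of $L(0)$ in the open unit disc. For $t$ in a small complex disc
about $0$, let $P(t)$ be the Riesz projection of $L(t)$ onto its eigenvalues
of modulus greater than $\theta$. It is holomorphic, real for real $t$, and
commutes with $\Sigma$. Uniformly on the disc,
\begin{equation}\label{eq:stablepart}
\|L(t)^K(I-P(t))\|\le C\theta^K,\qquad K\ge0.
\end{equation}
Put $P=P(0)$, $U=\Ran P$, and $\Lambda=L(0)|_U$. The space $U$ has finite
dimension $D\ge1$. All eigenvalues of $\Lambda$ lie on the unit circle, and
none equals $1$. Let
\[
\mathcal F=\operatorname{span}\{\sF(\sigma)|_U:\sigma\text{ starts at }0\}
\subseteq\mathcal L(U,\cK).
\]
By Lemma~\ref{lem:span}(i), evaluation at a pure unit vector of $U$ maps
$\mathcal F$ onto $\cK$. By compactness, these evaluations have uniformly
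bounded right inverses.

We need two lemmas, proved in Appendices~\ref{app:regular}
and~\ref{app:cancel}. The first gives a short word whose times control every
direction. The second gives a prefix that cancels the word's displacement.

\begin{lemma}[A word of full rank]\label{lem:regular}
There are $k\geq1$, $p\ge0$, and $0<s_1<\dots<s_k=1$ such that, for small
$h>0$, the derivative at $hs$ of
\[
\R^k\ni\tau\longmapsto\sF(0;\tau_1,\dots,\tau_k)|_U\in\mathcal F
\]
has a right inverse of norm at most $Ch^{-p}$.
\end{lemma}

\begin{lemma}[Cancellation with positive lengths]\label{lem:cancel}
Let $\chi_*$ be a real monic polynomial of positive degree whose roots lie
on the unit circle and differ from $1$, and let $q\ge2$. There are $M\ge2$,
a neighborhood of $\chi_*$ among real monic polynomials of the same degree,
and positive continuous functions $\ell_1,\dots,\ell_M$ on it, with
$\ell_M=1$, that have the following property.

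Let $\mathsf f(b,h)$ and $\mathsf g(b,h)$ be matrix functions holomorphic
near $(0,0)$, with $\mathsf f(b,0)=0$. Suppose that the characteristic
polynomial $\chi$ of $\mathsf g(0,0)$ lies in the neighborhood. With
$\ell_i=\ell_i(\chi)$ and $b_i=b-h\sum_{j>i}\ell_j$, the Taylor series of
\[
\mathsf f^{\ell}(b,h)=\sum_{i=1}^M\mathsf f(b_i,\ell_ih)\,
\mathsf g(b_{i-1},\ell_{i-1}h)\cdots\mathsf g(b_1,\ell_1h)
\]
has no term of total degree less than $q$.
\end{lemma}

Write $\mathbb B_\rho=\{y\in\cK:|y|\le\rho\}$. A \emph{family of words} will
mean a continuous family of ordered words of one fixed length.

\begin{proposition}[Local steering]\label{prop:local}
For every sufficiently small $\delta>0$ there is $a\in(-\delta,0)$ with the
following property. For each nonzero pure $\phi\in\Ran P(a)$ there are
$\rho>0$ and a family of words $\sigma_y$, $y\in\mathbb B_\rho$, starting at
$a$ and ending in $(0,\delta)$, such that
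$|\sF(\sigma_y)\phi-y|\le\rho/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: finite-dimensional blocks.}
For small $t$, define
\[
E(t)=P(t)|_U,\qquad E^\sharp(t)=(PP(t)|_U)^{-1}PP(t),\qquad
\Lambda(t)=E^\sharp(t)L(t)E(t).
\]
Then $E(t)E^\sharp(t)=P(t)$, and all three maps send pure vectors to pure
vectors. Take $k,p,s$ from Lemma~\ref{lem:regular}, and put $q=2p+6$. Let
\[
\sigma(b,h)=(b-h;\,b-h+s_1h,\dots,b-h+s_kh).
\]
A \emph{block} is this word followed by $K$ repetitions of its last time
$b$. Put
\[
\mathsf f(b,h)=\sF(\sigma(b,h))E(b-h),\qquad
\mathsf g_K(b,h)=\Lambda(b)^KE^\sharp(b)\sG(\sigma(b,h))E(b-h).
\]
Then $\mathsf f(b,0)=0$ and $\mathsf g_K(0,0)=\Lambda^{K+k}$. By
\eqref{eq:stablepart},
\begin{equation}\label{eq:block}
L(b)^K\sG(\sigma(b,h))E(b-h)=E(b)\mathsf g_K(b,h)+O(\theta^K).
\end{equation}

\emph{Step 2: cancellation.}
By recurrence of rotations on a torus, we can let $K\to\infty$ along a
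sequence with $\mu^{K+k}\to\mu$ for every eigenvalue $\mu$ of $\Lambda$. For
large such $K$, Lemma~\ref{lem:cancel} applies to $\mathsf f,\mathsf g_K$,
with $\chi_*$ the characteristic polynomial of $\Lambda$. The number $M$ is
fixed, and the lengths $\ell_i$ are bounded above and away from zero. Below,
$C$ is independent of $K$.

For $0\le j\le K$ we have $\|\Lambda^{\pm j}\|\le CK^D$. Since
$\Lambda(t)^{\pm1}=\Lambda^{\pm1}+O(|t|)$, expanding the power gives
\[
\|\Lambda(t)^{\pm K}\|\le CK^D(1+CK^D|t|)^K\le C'K^D
\qquad\text{for }|t|\le K^{-D-1}.
\]
So on a polydisc of radius $cK^{-D-1}$, the functions $\mathsf g_K^{\pm1}$
and $\mathsf f^\ell$ are bounded by $K^C$. Now fix
\[
h=e^{-\sqrt K}.
\]
Every fixed power of $K$ is $h^{-o(1)}$, and $\theta^K$ is smaller than
every fixed power of $h$. Since $\mathsf f^\ell$ vanishes to order $q$, the
Schwarz lemma gives $\|\mathsf f^\ell(h,h)\|\le K^Ch^q$.

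With $b=h$, the last of the $M$ blocks runs from $0$ to $h$. Let $\alpha$ be
the concatenation of the first $M-1$ blocks. It is an ordered word from
$a=-h\sum_{i<M}\ell_i<0$ to $0$, and $a\to0$. The operator $\sG$ of each
block has norm at most $K^C$. Applying \eqref{eq:block} to each block, we
obtain
\begin{equation}\label{eq:head}
\|\sF(\alpha\,\sigma(h,h))E(a)\|\le h^{q-1},\qquad
\sG(\alpha)E(a)=\widetilde G+O(K^C\theta^K),
\end{equation}
for large $K$. Here $\widetilde G:U\to U$ is the product of the first $M-1$
factors $\mathsf g_K$. It preserves purity, and
$\|\widetilde G^{\pm1}\|\le K^C$.

\emph{Step 3: varying the last block.}
After rescaling $\phi$, write $\phi=E(a)\phi_0$, with $\phi_0\in U$ a pure
unit vector. Put
\[
H(\tau)=\sF(\alpha)\phi+\sF(0;\tau_1,\dots,\tau_k)\sG(\alpha)\phi .
\]
By \eqref{eq:head}, $|H(hs)|\le h^{q-1}$, and $\sG(\alpha)\phi$ is within
$O(K^C\theta^K)$ of the pure vector $\widetilde G\phi_0\in U$. The norm of
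that vector lies between $K^{-C}$ and $K^C$. Combine Lemma~\ref{lem:regular}
with the uniform right inverses of the evaluation maps. For large $K$,
uniformly in $\phi_0$, the derivative $H'(hs)$ has a right inverse $R$ with
$\|R\|\le h^{-p-1}$. Also $\|H''\|\le h^{-1}$ in a fixed neighborhood of the
origin.

Put $\rho=h^{2p+4}$. For $y\in\mathbb B_\rho$, Taylor's formula gives
\[
|H(hs+Ry)-y|\le h^{q-1}+h^{-2p-3}\rho^2=2h\rho\le\rho/2 .
\]
Since $|Ry|\le h^{p+3}$, the times $hs+Ry$ are increasing and lie in
$(0,2h)$. Let $\sigma_y$ be $\alpha$ followed by these times.
\end{proof}

\subsection{Amplification and exact targeting}
We return to the original time variable.

\begin{proposition}[Steering at large amplitude]\label{prop:global}
Let $t_0\le t'<\tau_*<t''\le T$, let $w\neq0$ be pure, and let
$\rho_0,\epsilon>0$. There are $\rho\ge\rho_0$ and a family of words
$\sigma_y$, $y\in\mathbb B_\rho$, from $t'$ to $t''$, such that
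\[
|\sF(\sigma_y)w-y|\le\tfrac34\rho,\qquad\|\sG(\sigma_y)w\|\le\epsilon .
\]
\end{proposition}

\begin{proof}
Choose $\delta$ small enough that
$(\tau_*-\delta,\tau_*+\delta)\subset(t',t'')$, with $\varrho>1$ on the left
half of this interval and $\varrho<1$ on the right half. Take $a$ from
Proposition~\ref{prop:local}, and a word $\sigma^0$ from $t'$ to $a$ from
Lemma~\ref{lem:span}(iii). Put $w^{(j)}=L(a)^j\sG(\sigma^0)w$ and
$\lambda_j=\|w^{(j)}\|$. Then $\lambda_j\to\infty$, while
$(I-P(a))w^{(j)}\to0$ by \eqref{eq:stablepart}. Along a subsequence,
$w^{(j)}/\lambda_j$ therefore converges to a pure unit vector
$\phi\in\Ran P(a)$. Let $\sigma^1_y$, $y\in\mathbb B_{\rho_1}$, be the
family given by Proposition~\ref{prop:local} for $\phi$.

Concatenate $\sigma^0$, then $j$ repetitions of $a$, then $\sigma_y^1$. The
displacement is $\sF(\sigma^0)w+\sF(\sigma_y^1)w^{(j)}$. Its distance from
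$\lambda_jy$ is at most $\lambda_j(\rho_1/2+o(1))$, uniformly in $y$. Fix
$j$ so large that this is at most $\frac23\rho$, where
$\rho=\lambda_j\rho_1\ge\rho_0$. Rescale the parameter by $\lambda_j$.

The last times of these words lie in a compact interval on which
$\varrho<1$. Append $J$ repetitions of the last time, and then the time
$t''$. By Lemma~\ref{lem:products}, the additional displacement and the
final gap tend to zero as $J\to\infty$, uniformly in $y$.
\end{proof}

The next observation removes repeated times and makes the targeting exact.

\begin{lemma}[Exact targeting]\label{lem:brouwer}
Let $\sigma_y$, $y\in\mathbb B_\rho$, be a family of words ending before
$T$. Let $\Theta$ be a continuous $\cK$-valued function of the times, with
$|\Theta(\sigma_y)-y|<\rho$ on $\mathbb B_\rho$. Then $\Theta$ vanishes at a
word with strictly increasing times and the same starting time, arbitrarily
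close to one of the $\sigma_y$.
\end{lemma}

\begin{proof}
Replace $\tau_i$ by $\tau_i+i\zeta$ in each $\sigma_y$, obtaining
$\sigma_y^\zeta$. For small $\zeta>0$, the map
$y\mapsto y-\Theta(\sigma_y^\zeta)$ sends $\mathbb B_\rho$ continuously into
itself. Brouwer's theorem gives a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $t_0<t'<\tau_*<t''<\bar t$, with $t',t''$ inside the prescribed
window in case (i). Place the first opportunity at $t'$, with the actor from
Lemma~\ref{lem:first}. It leaves a nonzero pure gap $w$. By \eqref{eq:Z},
reaching $x$ at time $\bar t$ amounts to a prescribed increment $z$ of $Z$
after $t'$. We have $z\in\cK$, because $x\in X^0_{\bar t}+\cK$ and the
increments of $Z$ along $X^0$ lie in $\cK$.

We use a word starting at $t'$ and ending near $t''$, followed by a fixed
tail of alternating opportunities. In case (i) the tail is empty. In case
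(ii) it is a sequence increasing to $\bar t$, contained in a compact
interval to the right of $t''$ on which $\varrho<1$. By
Lemmas~\ref{lem:incr} and~\ref{lem:products}, the increment of $Z$ from the
end of the word up to $\bar t$ is a linear function of the gap left by the
word. It has norm at most some $C_1$ and depends continuously on the word's
last time.

Apply Proposition~\ref{prop:global} with $C_1\epsilon\le1$ and
$\rho_0=8(1+|z|)$. Let $\Theta$ be the total increment minus $z$. Then
\[
|\Theta(\sigma_y)-y|\le\tfrac34\rho+1+|z|\le\tfrac78\rho .
\]
Lemma~\ref{lem:brouwer} gives the required calendar. In case (ii) the gap
tends to zero along the tail. Lemma~\ref{lem:incr} and (F3) then give
convergence of the plans to $\mathcal E_{\bar t}(x)$. The final assertion
follows from (i) with $\bar t=T$, since an exit time exists.
\end{proof}

\subsection{The number of revisions}
For $v\in\cK$, let $\mathsf n(v)$ be the least number of opportunities in a
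calendar that gives $X_T=X_T^0+v$.

\begin{theorem}[Sharp revision count]\label{thm:count}
Under Assumption~\ref{ass:wp}, suppose that the model is irreducible,
$r^*>1$, and $u^0\neq u^c$. Then
\[
\lim_{v\in\cK,\ |v|\to\infty}\frac{\mathsf n(v)}{\log|v|}
=\frac{2}{\log r^*}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Fix $\theta>\sqrt{r^*}$. Along a calendar with $j$ opportunities, the gap
never exceeds $C\theta^j$, by Lemma~\ref{lem:products}. Then
Lemma~\ref{lem:incr} gives $|X_T-X_T^0|\le C\theta^j$. Let $\theta$ decrease
to $\sqrt{r^*}$.

\emph{Upper bound.}
Fix $a\in(t_0,T)$ with $\varrho(a)>1$. The last exit time $\tau_*$ exceeds
$a$; fix $t''\in(\tau_*,T)$. Lemmas~\ref{lem:first} and~\ref{lem:span}(iii)
give a first opportunity and a word ending at $a$ such that $j$ further
repetitions of $a$ produce a pure gap $w^{(j)}$ with
$\lambda_j:=\|w^{(j)}\|\ge c\varrho(a)^j$. The sequence $w^{(j)}/\lambda_j$
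is precompact. Indeed, its component for the spectrum in the open unit disc
tends to zero, and the complementary spectral subspace has finite dimension.

Let $j(v)$ be the least $j$ with $c\varrho(a)^j\ge|v|$. We claim that
$\mathsf n(v)-j(v)$ is bounded above for large $|v|$. Otherwise it tends to
infinity along a sequence with $|v|\to\infty$, on which we may assume that
$w^{(j(v))}/\lambda_{j(v)}$ converges to a pure unit vector $w$. Apply
Proposition~\ref{prop:global} to $w$, with $t'=a$, $\rho_0=16$, and
$\|\mathsf c(t'')\|\epsilon\le1$. This gives a family $\sigma_y$ independent
of $v$.

Use the initial word, then $j(v)$ repetitions of $a$, then $\sigma_y$. The
increment of $Z$ required after $a$ is $v+O(1)$, so it has norm at most
$2\lambda_{j(v)}$ for large $|v|$. Let
$\Theta=(Z_T-X_T^0-v)/\lambda_{j(v)}$, regarded as a function of all the
times after the first opportunity. Along our family,
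\[
|\Theta-y|\le\tfrac34\rho+1+2+o(1)<\rho .
\]
Lemma~\ref{lem:brouwer} gives a calendar with $j(v)+O(1)$ opportunities that
reaches $X_T^0+v$, a contradiction. Hence
$\limsup\mathsf n(v)/\log|v|\le1/\log\varrho(a)$. Let $\varrho(a)$ approach
$\sqrt{r^*}$.
\end{proof}

For a fixed calendar, $X_T-X_T^0$ is linear in $\varepsilon$. Obtaining $v$
from the error $\lambda\varepsilon$ is therefore the same problem as
obtaining $v/\lambda$ from $\varepsilon$. This gives the small-error form
stated in the introduction.

\subsection{A scalar model and a reducible model}

\begin{example}\label{ex:scalar}
The counterexample in \cite[Section 4]{JYZ} has $d=d_0=1$, $T=2$, dynamics
$\dot x_m=u_m$, running cost $u_m^2$, and terminal costs $(x_1-4z_2)^2$ and
$(x_2+4z_1)^2$, where $z_m$ are the population means. It is well posed,
every $\varepsilon\ne0$ changes an initial plan, and
\[
\varrho(\tau)=\frac{4(2-\tau)}{3-\tau},\qquad\cK=\R^2 .
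\]
If $t_0>5/3$, all calendars stay within $C|\varepsilon|$ of equilibrium. If
$t_0<5/3$ and $\varepsilon\neq0$, every point of $\R^2$ is the terminal
state of a calendar supported arbitrarily near $5/3$. Every point is also
the Zeno limit state of a calendar accumulating at any prescribed
$\bar t\in(5/3,2)$.

Now give each agent a second coordinate, driven by a second control, with a
quadratic control cost and no state cost. This leaves $r^*$ unchanged, and
$\cK$ becomes $\R^4$. The second control vanishes under every calendar. So
Theorem~\ref{thm:main} fails without irreducibility.
\end{example}

\section{Conclusion}
For irreducible well-posed models with $r^*\neq1$ and initial plans affected
by a belief error, the influence of the calendar on the terminal state has
two possible sizes. It is bounded by a multiple of the error, or it equals
that of direct control of both populations. A unique equilibrium at every
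boundary and a stable cycle at the accumulation time do not exclude the
second case.

Our calendars depend on the belief error, and we impose no bound on
intermediate controls or states. We have not determined the reachable set
when $r^*=1$, or for reducible models with $r^*>1$. It would also be of
interest to know what a scheduler can achieve if it must infer the error
from the aggregate path.

\appendix

\section{A word of full rank}\label{app:regular}

We prove Lemma~\ref{lem:regular}, in the notation of
Section~\ref{sec:local}. The rank is computed using unordered words, and
analyticity then transfers it to ordered ones. We use Chevalley's theorem:
in characteristic zero, the tensor product of two finite-dimensional
semisimple representations of any group is semisimple
\cite{Chevalley,Serre}.

\emph{Step 1: loops.}
For a word $\sigma$ of positive length from $0$ to $0$, put
$\bar F(\sigma)=\sF(\sigma)|_U$ and $\bar G(\sigma)=P\sG(\sigma)|_U$. Call
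$\sigma$ a \emph{loop} if $\bar G(\sigma)$ is invertible. Constant words are
loops. By analyticity, loops are therefore open and dense among words from
$0$ to $0$ of each length.

The maps $\bar F(\sigma)$, over loops, span $\mathcal F$. To see this, let a
functional on $\mathcal F$ annihilate them. By density it annihilates
$\sF(\sigma)|_U$ for all words from $0$ to $0$. Let $\sigma$ run from $0$ to
a time $t$ with $\varrho(t)<1$. Appending $j$ repetitions of $t$ and then
$0$ changes $\sF(\sigma)$ by
$(\mathsf c(t)-\mathsf c(0))L(t)^j\sG(\sigma)$, which tends to zero. So the
functional annihilates $\sF(\sigma)|_U$. By analyticity in $t$, it vanishes
on $\mathcal F$.

Let $\mathcal G\subset GL(U)$ be generated by $\Sigma|_U$ and the
$\bar G(\sigma)$. This group acts irreducibly. Indeed, a nonzero invariant
subspace contains a nonzero pure $\phi$. By density it contains
$\Lambda P\cM(\phi)$, which is $U$ by Lemma~\ref{lem:span}(ii).

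\emph{Step 2: a product of maximal rank.}
On $\cK\oplus U$, write
\[
\Gamma(\sigma)=\begin{pmatrix}I&\bar F(\sigma)\\0&\bar G(\sigma)\end{pmatrix},
\qquad
\langle A,B\rangle=\begin{pmatrix}0&A\\0&B\end{pmatrix}.
\]
Consider finite products $g=\Gamma(\sigma_r)\cdots\Gamma(\sigma_1)$, each
taken with its factorization and viewed as a function of the intermediate
times of its loops. Let $\mathfrak h_g=g^{-1}\Ran dg$, and let $\mathfrak h$
be the sum of all these spaces. The product rule gives
\[
\mathfrak h_{g'g}=\mathfrak h_g+g^{-1}\mathfrak h_{g'}g .
\]
So $g^{-1}\mathfrak hg\subseteq\mathfrak h$, with equality by dimension.
Choose $g_0$ with $\dim\mathfrak h_{g_0}$ maximal. Then
$g_0^{-1}\mathfrak h_{g'}g_0\subseteq\mathfrak h_{g_0}$ for every $g'$, and
hence $\mathfrak h_{g_0}=\mathfrak h$.

\emph{Step 3: $\mathfrak h$ contains enough translations.}
For a loop with blocks $\bar F,\bar G$,
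\begin{equation}\label{eq:conj}
\Gamma\langle A,B\rangle\Gamma^{-1}
=\bigl\langle(A+\bar FB)\bar G^{-1},\ \bar GB\bar G^{-1}\bigr\rangle .
\end{equation}
Let $\mathfrak g=\{B:\langle A,B\rangle\in\mathfrak h\text{ for some }A\}$.
Its elements commute with $\Sigma$, because
$\Sigma\bar G\Sigma=\pm\bar G$ with a sign depending only on the length. So
$\mathfrak g$ is invariant under conjugation by $\mathcal G$.

The trace does not vanish identically on $\mathfrak g$. Indeed,
$|\det\bar G|=1$ at a constant word, while $\bar G(0;T,\dots,T,0)$ tends to
zero with the length, by quasinilpotence. Thus $\det\bar G$ is nonconstant
for some length, and $\operatorname{tr}(\bar G^{-1}d\bar G)\neq0$ at some
loop.

By Chevalley's theorem, $\mathcal L(U)=U\otimes U^*$ is a semisimple
$\mathcal G$-module. The trace-free part of $\mathfrak g$ therefore has an
invariant complementary line $\R B_0$ in $\mathfrak g$. Conjugation
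preserves the nonzero trace of $B_0$, so it fixes $B_0$. By Schur's lemma,
$B_0$ is invertible. Choose $A_0$ with
$\langle A_0,B_0\rangle\in\mathfrak h$.

Let $\mathfrak t=\{A:\langle A,0\rangle\in\mathfrak h\}$. By
\eqref{eq:conj}, $\mathfrak t\bar G=\mathfrak t$ for every loop. Subtract
$\langle A_0,B_0\rangle$ from its conjugate, and multiply on the right by
$\bar G$. This gives
\begin{equation}\label{eq:transl}
A_0(I-\bar G)+\bar FB_0\in\mathfrak t\qquad\text{for every loop.}
\end{equation}
The loop $(0;0)$ has $\bar F=0$ and $\bar G=\Lambda$, so
$A_0(I-\Lambda)\in\mathfrak t$. Right multiplication by $I-\Lambda$ is
injective and preserves $\mathfrak t$, so $A_0\in\mathfrak t$. Now
\eqref{eq:transl} and Step 1 give $\mathcal FB_0\subseteq\mathfrak t$. Since
$g_0\langle A,0\rangle=\langle A,0\rangle$, the derivative of the upper
right block of $g_0$ has rank at least
$\dim\mathfrak t\ge\dim\mathcal F$. Fix a nonzero minor of size
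$\dim\mathcal F$ of this derivative.

\emph{Step 4: removing the projections.}
Concatenate the loops $\sigma_1,\dots,\sigma_r$ of $g_0$, inserting $K$
repetitions of $0$ between successive loops. Call the resulting word
$\sigma^K$. By \eqref{eq:stablepart}, in $C^1$ with respect to the
intermediate times,
\[
\sF(\sigma^K)|_U=\sum_{i=1}^r\bar F(\sigma_i)\,
\Lambda^K\bar G(\sigma_{i-1})\cdots\Lambda^K\bar G(\sigma_1)
+O(K^C\theta^K).
\]
At $K=0$ the sum is the upper right block of $g_0$. The chosen minor of its
derivative is a polynomial in the entries of $\Lambda^K$. It therefore has
the form $\sum_ip_i(K)\zeta_i^K$ for all $K\ge0$, with polynomials $p_i$ and
distinct $\zeta_i$ of modulus one, and it is nonzero at $K=0$.

Such a sequence does not tend to zero. Indeed, after division by the highest
power of $K$ that occurs, its squared modulus has a positive Ces\`aro limit.
The error in the minor is $O(K^C\theta^K)$. So for some $K$ the derivative
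of $\sF|_U$ at $\sigma^K$ has rank at least $\dim\mathcal F$. Its range lies
in $\mathcal F$, so it is onto $\mathcal F$.

\emph{Step 5: ordered times.}
Let $k$ be the length of $\sigma^K$. In a basis of $\mathcal F$, some
maximal minor of the derivative of $\tau\mapsto\sF(0;\tau)|_U$ is a nonzero
analytic function on the connected set of all times. Its Taylor series at
$0$ has a lowest nonzero homogeneous part, of some degree $p$. This part is
nonzero at a point of the open cone $0<s_1<\dots<s_k$, and we rescale so
that $s_k=1$. The minor at $hs$ has modulus at least $ch^p$ for small $h$.
Cramer's rule gives the right inverse. \qed

\section{Cancellation with positive lengths}\label{app:cancel}

We prove Lemma~\ref{lem:cancel}. We use the one-variable case of P\'olya's
theorem \cite[Section 2.24]{HLP}: if a real monic polynomial $\pi$ is
positive on $[0,\infty)$, then all coefficients of $(1+z)^j\pi(z)$ are
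positive for every sufficiently large $j$.

Order the monomials $b^\alpha h^\beta$ first by total degree, and then by
increasing $\beta$. For any list of lengths $\ell$ we have
$\mathsf f^\ell(b,0)=0$, so only monomials with $\beta\ge1$ occur. We remove
those of total degree less than $q$ one at a time, starting from the list
$\ell=(1)$. We maintain the condition that the number $M$ of lengths
satisfies $\mu^M\neq1$ for every root $\mu$ of $\chi_*$.

Suppose that all monomials preceding $b^\alpha h^\beta$ have been removed.
Let $\pi$ be the characteristic polynomial of $\mathsf g(0,0)^M$. It is real
and depends continuously on $\chi$ alone. At $\chi=\chi_*$ its roots lie on
the unit circle and differ from $1$, so it is positive on $[0,\infty)$.
Choose $j$ so that at $\chi=\chi_*$ the polynomial
\[
(1+z)^j\pi(z)=\sum_{i=0}^{J-1}a_iz^i
\]
has positive coefficients, and so that $J=j+\deg\pi+1$ is a prime that is
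not the order of any root of $\pi$. The coefficients remain positive for
$\chi$ near $\chi_*$, and $a_{J-1}=1$. Put $c_i=a_i^{1/\beta}$, and form the
concatenated list
\[
\ell'=(c_0\ell,\,c_1\ell,\,\dots,\,c_{J-1}\ell).
\]
It has $MJ$ entries and last entry $1$, and $\mu^{MJ}\neq1$ for every root
$\mu$ of $\chi_*$.

For suitable constants $e_i$,
\[
\mathsf f^{\ell'}(b,h)=\sum_{i=0}^{J-1}\mathsf f^\ell(b-e_ih,\,c_ih)
\bigl(\mathsf g(0,0)^{Mi}+O(|b|+|h|)\bigr).
\]
The substitution $(b,h)\mapsto(b-e_ih,c_ih)$ turns a monomial
$b^{\alpha'}h^{\beta'}$ into $c_i^{\beta'}b^{\alpha'}h^{\beta'}$ plus later
monomials. The $O(|b|+|h|)$ terms raise the total degree. So no earlier
monomial reappears, and the coefficient of $b^\alpha h^\beta$ is multiplied
on the right by
\[
\sum_{i=0}^{J-1}a_i\,\mathsf g(0,0)^{Mi}=0,
\]
by the Cayley--Hamilton theorem. The process ends after finitely many steps,
with at least one step since $q\geq2$. The lengths depend only on $\chi$,
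and do so continuously. \qed

\section{Criteria for irreducibility}\label{app:irr}

\begin{proof}[Proof of Proposition~\ref{prop:irr}\textup{(i)}]
Let $d_0=1$ and $0\ne w\in\cW_m$. A nonzero scalar analytic function has
finitely many zeros in $[t_0,T]$. So $V_i(w)=\cK_i$ whenever
$\cM_i(w)\neq0$. In particular $V_m(w)=\cK_m$, and it remains to exclude
$\cM_n(w)=0$. In that case $L_m^Tw=0$. Also $\gamma_m\cK_m=0$ by
\eqref{eq:gammaV}, so $L_m^\tau=L_m^T$ for all $\tau$.

For $f\in\cW_m$, solve \eqref{eq:xieta} with $\tau=T$, and put
$v=f-N_m\Pi_m\xi$. Then $\dot\xi=\sA\xi+\sB_mv$ and $\xi(T)=0$, so $v=0$
only if $f=0$. Let $-\dot{\tilde\eta}=A_n^\top\tilde\eta+\cQ_n\xi$ with
$\tilde\eta(T)=0$. If either $N_n\eta$ or $N_n\tilde\eta$ vanishes
identically, then $\eta$ and $\tilde\eta$ solve the same equation and
coincide. Hence $L_m^Tf=0$ if and only if $N_n\tilde\eta=0$. The equations
for $\xi$ and $\tilde\eta$ have constant coefficients, so
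\[
N_n\tilde\eta(t)=\int_t^T\kappa(s-t)v(s)\,ds
\]
for an entire scalar function $\kappa$ independent of $f$.

Take $f=w$, so that $v\ne0$. If $\kappa\neq0$, the lowest Taylor terms of
$\kappa$ at $0$ and of $v$ at $T$ give a nonzero lowest term of the
integral, which is impossible. So $\kappa=0$, and $L_m^\tau=L_m^T=0$ for all
$\tau$. Then $L(\tau)^2=0$, contrary to $r^*>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:irr}\textup{(ii)}]
By \eqref{eq:gammaV}, $\beta_n(s)\gamma_m(s)$ maps $V_m(w)$ into $V_n(w)$.
Thus $V_m(w)$ is invariant under
\[
H_m(t,s)=\beta_m(t)\gamma_n(t)\beta_n(s)\gamma_m(s).
\]
Suppose that, for both $m$, the matrix $\sB_m$ is injective and the Taylor
coefficients of $H_m$ at $(T,T)$ span $\R^{2d\times2d}$. Then each $V_m(w)$
is $0$ or $\R^{2d}$. For $0\neq w\in\cW_m$, injectivity gives
$V_m(w)\neq0$. Since $H_m\neq0$, also $V_n(w)\ne0$. So the model is
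irreducible and $\cK=\R^{2d}$.

The Taylor coefficients of $\Pi_m$, $\beta_m$, and $\gamma_m$ at $T$ are
polynomials in the listed data. It therefore suffices to show that each of
the conditions holds for some data; we then multiply the corresponding
nonzero minors. Injectivity is possible since $d_0\le d$.

For the spanning condition, let $\sA$ be the cyclic permutation matrix on
$\R^{2d}$. Let $f_m$ be the first coordinate vector of block $m$, and let
$e$ be the first coordinate vector of $\R^{d_0}$. Take $A_m=0$,
$\bar\cQ_m=0$, and $\sB_m=f_me^\top$. Let $\cQ_m$ be the projection onto
block $m$, and choose $N_m$ so that $N_m\cQ_m=\lambda ef_m^\top$. As
$\lambda\to0$, the Taylor coefficients of $\lambda^{-2}H_m$ converge to
those of
\[
\bigl(\omega_m(t)^\top\xi_n(s)\bigr)\,\xi_m(t)\,\omega_n(s)^\top,\qquad
\xi_i(t)=\exp(\sA(T-t))f_i,\quad
\omega_i(t)=\int_t^T\exp(\sA^\top(r-T))f_i\,dr .
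\]
Each curve $\xi_i,\omega_i$ spans $\R^{2d}$, because coordinate vectors are
cyclic for $\sA$ and $\sA^\top$. The scalar factor is therefore nonzero on a
dense set, and the displayed matrices span $\R^{2d\times2d}$. So do finitely
many of their Taylor coefficients, and this persists for small
$\lambda\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBM} K.~Beauchard, A.~Busnot Laurent, and F.~Marbach,
\emph{Control theory and splitting methods}, preprint, arXiv:2407.02127.

\bibitem{Chevalley} C.~Chevalley, \emph{Th\'eorie des groupes de Lie, Tome
III}, Hermann, Paris, 1955.

\bibitem{Desoer} C.~A.~Desoer, \emph{Slowly varying discrete system
$x_{i+1}=A_ix_i$}, Electron. Lett., 6 (1970), pp.~339--340.

\bibitem{EFSW} R.~Engelberg, A.~Fabrikant, M.~Schapira, and D.~Wajc,
\emph{Best-response dynamics out of sync: Complexity and characterization},
in Proc. 14th ACM Conference on Electronic Commerce, 2013.

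\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya,
\emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{Heinrich} T.~Heinrich, Y.~Jang, L.~Mungo, et al.,
\emph{Best-response dynamics, playing sequences, and convergence to
equilibrium in random games}, Internat. J. Game Theory, 52 (2023),
pp.~703--735.

\bibitem{JRYZ} Y.~Jin, L.~Ren, W.~Yao, and X.~Zhang, \emph{Linear-quadratic
mean field games under heterogeneous erroneous initial information},
preprint, arXiv:2409.09375.

\bibitem{JYZ} Y.~Jin, W.~Yao, and X.~Zhang, \emph{Asynchronous replanning in
two-population linear--quadratic mean field games: Information requirements
and stability}, preprint, arXiv:2609.11424, 2026.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd
ed., Springer, Berlin, 1976.

\bibitem{KL} K.~Khodjasteh and D.~A.~Lidar, \emph{Fault-tolerant quantum
dynamical decoupling}, Phys. Rev. Lett., 95 (2005), 180501.

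\bibitem{McKelvey} R.~D.~McKelvey, \emph{Intransitivities in
multidimensional voting models and some implications for agenda control},
J. Econom. Theory, 12 (1976), pp.~472--482.

\bibitem{NSZ} N.~Nisan, M.~Schapira, and A.~Zohar, \emph{Asynchronous
best-reply dynamics}, in Internet and Network Economics, Lecture Notes in
Comput. Sci. 5385, Springer, 2008, pp.~531--538.

\bibitem{Serre} J.-P.~Serre, \emph{Sur la semi-simplicit\'e des produits
tensoriels de repr\'esentations de groupes}, Invent. Math., 116 (1994),
pp.~513--530.

\bibitem{Sussmann} H.~J.~Sussmann, \emph{A general theorem on local
controllability}, SIAM J. Control Optim., 25 (1987), pp.~158--194.

\bibitem{SJ} H.~J.~Sussmann and V.~Jurdjevic, \emph{Controllability of
nonlinear systems}, J. Differential Equations, 12 (1972), pp.~95--116.

\bibitem{Vala} K.~Vala, \emph{On compact sets of compact operators}, Ann.
Acad. Sci. Fenn. Ser. A I, 351 (1964).

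\bibitem{Yoshida} H.~Yoshida, \emph{Construction of higher order symplectic
integrators}, Phys. Lett. A, 150 (1990), pp.~262--268.

\bibitem{ZDD} H.~Zhang, S.~Du, and R.~Dong, \emph{A controllability
perspective on steering follow-the-regularized-leader learners in games},
preprint, arXiv:2603.27081, 2026.

\end{thebibliography}
\end{document}
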